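# Quasi-monotone Operators and Majorities of Convex Functions

Claude

*Autonomous unpublished manuscript*

Quasi-monotone operators are represented by majority voting among convex functions. The representation is exact for smooth operators that satisfy the strict first-order condition for quasi-monotonicity on a compact convex set in $\mathbb R^n$. For a nowhere vanishing quasi-monotone operator that is continuous along segments on an open convex subset of a locally convex space, finitely many convex functions reproduce by majority any compact family of strict comparisons within a compact convex set. For smooth nowhere vanishing operators satisfying the strict condition on an open convex set in $\mathbb R^n$, the majority can be kept away from one half on every compact convex subset exactly when the operator is locally cyclically quasi-monotone.

*Keywords:* quasi-monotone and cyclically quasi-monotone operators, convex function, majority rule, weak axiom of revealed preference

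*2020 Mathematics Subject Classification:* 26B25, 47H05, 91B14, 91B42

## 1. Introduction

Consider a convex subset $X$ of a Hausdorff locally convex space $E$ and an operator $f:X\to E^*$, and put
$$R(f):=\{(x,y)\in X\times X:\ \langle y-x,f(x)\rangle>0\}.$$
In the terminology of Levin [10], $f$ is *quasi-monotone* if the relation $R(f)$ has no cycles of length two, and *cyclically quasi-monotone* if it has no cycles at all. It is *pseudomonotone* [8] if $(x,y)\in R(f)$ implies $\langle x-y,f(y)\rangle<0$.

We call a smooth (that is, $C^\infty$) operator in $\mathbb R^n$ *regular* on a set if at each point $x$ of that set
$$v\ne0,\quad \langle v,f(x)\rangle=0\quad\Longrightarrow\quad\langle v,Df(x)v\rangle>0. \tag{1.1}$$
On a convex set, (1.1) implies quasi-monotonicity. Its non-strict form is necessary at interior points (cf. [9]). Smooth strongly monotone operators are regular.

Levin proved that for gradients both kinds of quasi-monotonicity are equivalent to quasi-convexity. The counterpart of Rockafellar's theorem [14] was found recently by De Pascale and Pegon [4]: in a separable Banach space, $f$ is cyclically quasi-monotone if and only if some lower semi-continuous quasi-convex function $u$ satisfies
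$$u(y)>u(x)\quad\text{for all }(x,y)\in R(f). \tag{1.2}$$
This leaves the question of what takes the place of $u$ when $f$ is only quasi-monotone.

In demand theory, (1.2) corresponds to the strong axiom of revealed preference. Quasi-monotonicity corresponds to the weak axiom, which is strictly weaker already for three goods [5]. The weak axiom has been studied by means of non-transitive preferences [9, 13, 15]. Aguiar, Hjertstrand, Serrano and Evren [1] characterized it, for finite data, by systems of pairwise intersecting coalitions of utility functions, and observed that majority rules are examples of such systems. Indeed, if $\mu$ is a probability measure on functions and
$$\mu\{u:\ u(y)>u(x)\}>\tfrac12\quad\text{for all }(x,y)\in R(f), \tag{1.3}$$
then $f$ is quasi-monotone, because two majorities always meet.

Our aim is the converse, with all the functions $u$ convex. We prove (1.3) for every regular operator on a compact convex set (Theorem 2.1). For pseudomonotone operators on compact convex sets, with no smoothness at all, we prove it on each compact part of $R(f)$, using finitely many functions (Theorem 2.3). Finally, for regular operators without zeros, raising the threshold $\frac12$ by any amount forces local cyclical quasi-monotonicity (Theorem 2.4).

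The prototype of these results is the theorem of McGarvey [11] that every asymmetric relation on a finite set is a majority relation of linear orders. We borrow his idea of voters who almost cancel one another. Convex functions on a continuum are much more rigid than linear orders. They are single-peaked on every line [2], and a point can win in a half-space only if the voters split evenly along each direction of its boundary, a balance condition of the type studied in [3, 12]. For (1.3) this balance has to hold at all points simultaneously. Averaging the functions cannot produce $f$, since a mean of gradients is again a gradient.

## 2. Characterization theorems

Throughout, $n\ge2$, $S$ is the unit sphere of $\mathbb R^n$, and $\partial_vu(x)=\langle v,\nabla u(x)\rangle$. A *strongly convex* function will mean a smooth function whose Hessian is bounded below by a positive multiple of the identity. A *society* on a closed ball $B$ is a Borel probability measure on $C^\infty(B)$ concentrated on strongly convex functions.

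**Theorem 2.1.** *Let $X$ be a compact convex subset of a closed ball $B\subset\mathbb R^n$, and let $f$ be smooth near $X$ and regular on $X$. Then there are a society $\mu$ on $B$ and a smooth function $\Lambda>0$ on $B\times S$ such that*
$$\mu\{u:\ \partial_vu(x)>0\}=\tfrac12+\Lambda(x,v)\langle v,f(x)\rangle\qquad(x\in X,\ v\in S), \tag{2.1}$$
*and*
$$\mu\{u:\ u(y)>u(x)\}>\tfrac12\quad\text{whenever } x\in X,\ y\in B\setminus\{x\},\ \langle y-x,f(x)\rangle\ge0. \tag{2.2}$$

**Remark 2.2.** Let $P$ be a smooth inverse demand function with positive components and with $\langle v,DP(x)v\rangle<0$ for $0\ne v\perp P(x)$. This is the usual strict differential form of the weak axiom. Take a compact convex set $X$ of bundles, $f=-P$, and a ball containing the corresponding budget sets. Then one society, with strictly concave utilities $-u$, elects each $x\in X$ against every other bundle affordable at the prices $P(x)$. No integrability condition is involved. These utilities, unlike those in [1], are not asserted to be increasing.

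The next theorem needs neither smoothness nor finite dimension.

**Theorem 2.3.** *Let $X$ be an open convex subset of a Hausdorff locally convex space $E$, and let $f:X\to E^*$ be nowhere zero and weak\* continuous on segments. Then (a) and (b) are equivalent:*

(a) *$f$ is quasi-monotone;*

(b) *for every compact convex $K\subset X$ and every compact $R\subset R(f)\cap(K\times K)$ there are continuous convex functions $u_1,\dots,u_m$ on $K$ such that each $(x,y)\in R$ satisfies $u_i(y)>u_i(x)$ for more than $m/2$ indices $i$.*

*Moreover, (b) holds for every pseudomonotone operator on any convex subset of $E$, with no further assumptions.*

We now turn to qualified majorities.

**Theorem 2.4.** *Let $f$ be smooth, regular and nowhere zero on an open convex set $X\subset\mathbb R^n$. Then (a)–(d) are equivalent:*

(a) *for every compact convex $K\subset X$ there are a number $q>\frac12$ and a society $\mu$ on a ball containing $K$ such that*
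$$\mu\{u:\ u(y)>u(x)\}\ge q \tag{2.3}$$
*for all $(x,y)\in R(f)\cap(K\times K)$;*

(b) *for every compact convex $K\subset X$ there is $q>\frac12$ such that, on each finite subset of $R(f)\cap(K\times K)$, (2.3) holds for some finitely supported probability measure on quasi-convex functions on $K$;*

(c) *for every $x\in X$ the bilinear form $\langle w,Df(x)v\rangle$ is symmetric on $f(x)^\perp$;*

(d) *every point of $X$ has a neighbourhood on which $f$ is cyclically quasi-monotone.*

*The implication (b)⇒(c) holds for any nowhere vanishing $C^1$ operator.*

**Remark 2.5.** A strict majority in a fixed finite society satisfies (2.3) with some $q>\frac12$. Hence the society in Theorem 2.1 must in general be infinite, and compactness of $R$ cannot be omitted in Theorem 2.3.

**Remark 2.6.** Assertion (d) cannot be made global. In cylindrical coordinates $(r,\theta,x_3)$ take $X=\{r<3,\ |x_3|<\frac12\}$, $h=r^2+x_3$, and
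$$f=\nabla h+\varepsilon\, b(h)\nabla\theta,$$
where $b$ is smooth, $b=0$ on $(-\infty,1]$ and $b(4)>0$. For small $\varepsilon>0$ this operator is regular and nowhere zero. The associated 1-form satisfies $\omega\wedge d\omega=0$, which is (c). Yet a fine polygon inscribed in the circle $r=2$, $x_3=0$ is a cycle of $R(f)$. Thus qualified majorities describe a strictly larger class than the unanimity condition (1.2).

## 3. Proofs

Two elementary facts will be used repeatedly.

**(F1)** Suppose that quadratic forms $Q$ and linear forms $l$ depend continuously on a parameter in a compact set, and that $Q>0$ on $\ker l\setminus\{0\}$. Then $Q+Nl^2$ is positive definite for all parameters when $N$ is large. In particular, if $\nabla u$ is regular on a compact set, then $e^{Nu}$ has positive definite Hessian there for large $N$.

**(F2)** Let $\rho\in C_c^\infty(\mathbb R^n)$ be even, and let a vector $w\ne0$ and a smooth function $G(a)$ depend smoothly on parameters in a compact set. For small $|\varepsilon|$ the function $\langle a,w\rangle+\varepsilon G(a)$ can serve as a local coordinate near each point of $\operatorname{supp}\rho$. So its zero set there is null, and the integral of its sign against $\rho$ is jointly smooth in $\varepsilon$ and the parameters. This integral vanishes at $\varepsilon=0$. Hence, as $\varepsilon\to0$,
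$$\frac1{2\varepsilon}\int\operatorname{sgn}\big(\langle a,w\rangle+\varepsilon G(a)\big)\rho(a)\,da\ \to\ \int\delta(\langle a,w\rangle)\,G\rho\,da=\frac1{|w|}\int_{w^\perp}G\rho, \tag{3.1}$$
uniformly with all derivatives in the parameters.

We begin with three lemmas leading to the integration of $f$ along the lines through a given point. The first is a standard extension device; the gluing argument is that of Ghomi [6].

**Lemma 3.1.** *Let $h$ be smooth near a compact set $\Sigma\subset\mathbb R^n$, with positive definite Hessian on $\Sigma$. Suppose that $h(y)>h(x)+\langle y-x,\nabla h(x)\rangle$ for distinct $x,y\in\Sigma$. Then some strongly convex function on $\mathbb R^n$ equals $h$ near $\Sigma$.*

**Proof.** Use Taylor's formula near the diagonal and continuity away from it. This gives $c>0$ and a compact neighbourhood $V$ of $\Sigma$ on which $h$ coincides with
$$G(y):=\max_{x\in V}\{h(x)+\langle y-x,\nabla h(x)\rangle+c|y-x|^2\}.$$
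The function $G(y)-c|y|^2$ is convex on $\mathbb R^n$. Let $G_\varepsilon$ be mollifications of $G$, and let $\chi\in C_c^\infty(\operatorname{int}V)$ equal $1$ near $\Sigma$. We have $D^2G_\varepsilon\ge2cI$, and $G_\varepsilon\to G$ in $C^2$ on $\operatorname{supp}\chi$. So $G_\varepsilon+\chi(G-G_\varepsilon)$ is as required for small $\varepsilon$. ∎

**Lemma 3.2.** *An operator $f$ as in Theorem 2.1 coincides near $X$ with a regular operator $\tilde f$ on $\mathbb R^n$ such that, for each $z$, $\langle x-z,\tilde f(x)\rangle>0$ when $|x|$ is large.*

**Proof.** By compactness there are $C$ and an open set $V\supset X$ such that
$$\langle v,Df(x)v\rangle+C|\langle v,f(x)\rangle|>0\quad\text{on } V\times S.$$
Choose a smooth $\psi$ on $\mathbb R^n$ with $D^2\psi\ge cI$ for some $c>0$, $\psi<0$ on $X$, and $\{\psi\le1\}\subset V$. (Mollify a large multiple of the distance to $X$, add a small multiple of $|x|^2$, and subtract $1$.)

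Let $\tau(t)=e^{Lt-1/t}$ for $t>0$ and $\tau(t)=0$ otherwise, where $2\sqrt{Lc}\ge C$. Put $F=\tau(\psi)\nabla\psi$. Since $\tau'\ge L\tau$, for $v\in S$ we have
$$\langle v,DF\,v\rangle\ge\tau(\psi)\big(L(\partial_v\psi)^2+c\big)\ge C|\langle v,F\rangle|.$$
Set $\tilde f=\chi f+MF$, where $\chi\in C_c^\infty(V)$ equals $1$ on $\{\psi\le1\}$. If $\psi<1$ and $\langle v,\tilde f\rangle=0$, then
$$\langle v,D\tilde f\,v\rangle\ge\langle v,Df\,v\rangle+C|\langle v,f\rangle|>0.$$
On $\{\psi\ge1\}$ we have $\langle v,DF\,v\rangle\ge c\tau(1)$, so $\tilde f$ is regular there if $M$ is large. The last assertion follows from $\langle x-z,\nabla\psi(x)\rangle\ge\psi(x)-\psi(z)$. ∎

Until the end of the proof of Theorem 2.1, we write $f$ for $\tilde f$. After a translation and a dilation, $B$ is the unit ball.

**Lemma 3.3.** *There are smooth functions $g(x,z)$ and $\alpha(x,z)>0$ and a smooth skew-symmetric matrix $T(x,z)$ on $B\times2B$ such that $D_x^2g$ is positive definite and*
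$$\nabla_xg(x,z)=\alpha(x,z)f(x)+T(x,z)(x-z). \tag{3.2}$$

**Proof.** *Step 1.* For a fixed $z$ we find a strongly convex $g$ and a smooth $\alpha>0$ on $\mathbb R^n$ with
$$\langle x-z,\nabla g(x)\rangle=\alpha(x)\langle x-z,f(x)\rangle. \tag{3.3}$$
In this step we may take $z=0$. Put $\varphi(x)=\langle x,f(x)\rangle$ and $P(x)=\int_0^1\langle x,f(tx)\rangle dt$. Then
$$\langle x,\nabla P\rangle=\varphi,\qquad \nabla P(0)=f(0),\qquad \partial_v^2P(0)=\langle v,Df(0)v\rangle.$$
By (F1) and Lemma 3.1, for large $C$ some strongly convex $g_0$ on $\mathbb R^n$ equals $P+CP^2$ near $0$. The function $\varphi_0=\langle x,\nabla g_0\rangle$ equals $(1+2CP)\varphi$ near $0$.

By (1.1), the function $t\mapsto\langle v,f(tv)\rangle$ has positive derivative at each of its zeros. If $f(0)=0$, it follows that $\varphi$ and $\varphi_0$ are positive off the origin, and we take $g=g_0$ and $\alpha=\varphi_0/\varphi$.

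Let $f(0)\ne0$. The set $\Sigma=\{\varphi=0\}$ is compact. It consists of $0$ and of exactly one point on each open ray whose direction $v$ satisfies $\langle v,f(0)\rangle<0$. At that point $\varphi$ has positive radial derivative. Since also $\nabla\varphi(0)=f(0)$, we have $\nabla\varphi\ne0$ on $\Sigma$, and $\Sigma$ is a smooth hypersurface. The same description, with the same rays, applies to $\Sigma_0=\{\varphi_0=0\}$.

The two hypersurfaces coincide near $0$. So there is a diffeomorphism $\Psi(x)=t(x)x$ of $\Sigma$ onto $\Sigma_0$, where $t$ is smooth, positive, and equal to $1$ near $0$. Extend $t$ smoothly to a neighbourhood of $\Sigma$, and put $h_1(x)=g_0(t(x)x)$. For $x\in\Sigma$ we have $\langle x,\nabla g_0(\Psi x)\rangle=0$, and therefore $\nabla h_1(x)=t(x)\nabla g_0(\Psi x)$.

For $x,y\in\Sigma$ write $r=t(x)/t(y)$ and $\Delta=h_1(y)-h_1(x)$. As $g_0$ is strongly convex and $\Psi$ is bi-Lipschitz,
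$$\langle y-x,\nabla h_1(x)\rangle=r\langle\Psi y-\Psi x,\nabla g_0(\Psi x)\rangle\le r\Delta-c|y-x|^2$$
for some $c>0$. Also $|r-1|\le L|y-x|$ for some $L$. We use the inequality
$$rs\le e^s+r\log r-r\le e^s-1+(r-1)^2$$
with $s=N\Delta$. It shows that $h=e^{Nh_1}$ satisfies
$$h(y)-h(x)-\langle y-x,\nabla h(x)\rangle\ge h(x)(Nc-L^2)|y-x|^2\qquad(x,y\in\Sigma).$$
Fix $N>L^2/c$. Letting $y\to x$, we see that $D^2h$ is positive definite on the tangent spaces of $\Sigma$. By (F1), $h+M\varphi^2$ satisfies the hypotheses of Lemma 3.1 for large $M$. Let $g$ be its strongly convex extension.

The function $\langle x,\nabla g\rangle$ vanishes on $\Sigma$, and $\nabla g(0)$ is a positive multiple of $f(0)$. Applying the above description of zero sets to $\nabla g$, we find that this function has the same zeros and signs as $\varphi$, and non-zero gradient on $\Sigma$. Hence $\alpha=\langle x,\nabla g\rangle/\varphi$ extends to a smooth positive function. This proves (3.3).

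*Step 2.* For a smooth field $F$ put $I_zF(x)=\int_0^1\langle x-z,F(z+t(x-z))\rangle dt$. By (3.3), $I_z(\alpha f)=g-g(z)$. Therefore $I_{z'}(\alpha f)$ is strongly convex on $B$ for all $z'$ near $z$. Since $I_z$ is linear, a partition of unity in $z$ gives a smooth $\alpha(x,z)>0$ such that $g(\cdot,z):=I_z(\alpha(\cdot,z)f)$ is strongly convex on $B$ for every $z\in2B$. Now (3.2) follows from the Poincaré homotopy formula
$$\nabla I_zF(x)=F(x)+\Big(\int_0^1t\,(DF^{\top}-DF)(z+t(x-z))\,dt\Big)(x-z).\qquad∎$$

We next study the margins of votes. Call $u\in C^\infty(B)$ *admissible* if $\nabla u$ is regular on $B$. Let $\mathcal F$ be the Fréchet space of smooth functions on $B\times S$ that are odd in $v$. Let $\mathcal M\subset\mathcal F$ be the convex cone of those of the form
$$m(x,v)=\int\operatorname{sgn}\partial_vu(x)\,d\mu(u), \tag{3.4}$$
where $\mu$ is a finite positive Borel measure on admissible functions and $\mu\{\partial_vu(x)=0\}=0$ for all $(x,v)$. We call (3.4) the *margin* of $\mu$.

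Replace each $u$ by $e^{Nu}$, with the least positive integer $N$ that makes it strongly convex. This Borel map changes no comparisons, so $\mu$ can always be taken to live on strongly convex functions.

**Lemma 3.4.** *The function $\ell(x,v)=\langle x,v\rangle$ is an interior point of $\mathcal M$.*

**Proof.** Let $\rho_0(a)=c_n(1+|a|^2)^{-(n+1)/2}$ be the Cauchy density of total mass $\pi/2$. Its one-dimensional marginals are Cauchy, so
$$\int\operatorname{sgn}(\langle a,v\rangle+s)\rho_0(a)\,da=\arctan s. \tag{3.5}$$

Fix an even $\chi\in C_c^\infty(\mathbb R)$, equal to $\frac12$ on $[-2,2]$, whose moments of orders $0,\dots,n+1$ vanish. For an even real function $c\in C^{n+1}(S)$, define a real function $\rho[c]$ by its Fourier transform $c(\xi/|\xi|)\hat\chi(|\xi|)$. This transform is of class $C^{n+1}$, and its derivatives up to that order have $L^1$ norms at most $C\|c\|_{C^{n+1}}$. Moreover, the image of $\rho[c]\,da$ under $a\mapsto\langle a,v\rangle$ has density $c(v)\chi$, as its Fourier transform shows. Consequently
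$$|\rho[c]|\le C\|c\|_{C^{n+1}}\,\rho_0,\qquad\int\operatorname{sgn}(\langle a,v\rangle+s)\,\rho[c]\,da=c(v)s\quad(|s|\le2). \tag{3.6}$$

Let $e\in\mathcal F$. The function $h(x,v)=\int_0^{\langle x,v\rangle}e(x-tv,v)\,dt$ is even in $v$, and $\langle v,\nabla_xh\rangle=e$. Extend $h$ in the variable $x$, by a bounded linear extension operator, to a $2\pi$-periodic function
$$h=\sum_{k\in\mathbb Z^n}h_k(v)e^{i\langle k,x\rangle}.$$
The $h_k$ are even, and $\|h_k\|_{C^{n+1}}\le C|k|^{-n-3}\|e\|_{C^{2n+4}}$ for $k\ne0$. For $k\neq0$ and $\theta\in[0,2\pi]$ put
$$g_{k\theta}(x)=\frac{|x|^2}2+\frac{\cos(\langle k,x\rangle+\theta)}{2|k|^2},\qquad c_{k\theta}(v)=4|k|^2\operatorname{Re}\big(h_k(v)e^{-i\theta}\big).$$
The $g_{k\theta}$ are strongly convex, $|\nabla g_{k\theta}|\le2$ on $B$, and
$$\sum_{k\ne0}\int_0^{2\pi}c_{k\theta}(v)\,\partial_vg_{k\theta}(x)\,\frac{d\theta}{2\pi}=\langle v,\nabla_xh\rangle=e(x,v). \tag{3.7}$$

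Let $\gamma_k$, $k\ne0$, be proportional to $|k|^{-n-1}$ with sum $1$. For $0<\varepsilon\le1$, distribute the functions $\langle a,x\rangle+\varepsilon g_{k\theta}(x)$ according to the measure
$$\varepsilon^{-1}\big(\gamma_k\rho_0+\rho[c_{k\theta}]\big)\,da\,\frac{d\theta}{2\pi},\qquad k\ne0.$$
By (3.6), this measure is positive and finite for all $e$ in an open neighbourhood $\mathcal U$ of $0$ in $\mathcal F$ which does not depend on $\varepsilon$. By (3.5)–(3.7), its margin is $m_\varepsilon+e$, where, after a shift of $\theta$,
$$m_\varepsilon(x,v)=\sum_{k\ne0}\gamma_k\int_0^{2\pi}\frac1\varepsilon\arctan\Big(\varepsilon\langle x,v\rangle-\varepsilon\frac{\langle k,v\rangle}{2|k|^2}\sin\theta\Big)\frac{d\theta}{2\pi}.$$
The vectors $k/|k|^2$ are bounded, so $m_\varepsilon\to\ell$ in $\mathcal F$. For small $\varepsilon$ we obtain $\ell\in m_\varepsilon+\mathcal U\subset\mathcal M$. ∎

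For $|b|\le\frac12$ write $\lambda_b(x)=1+\langle b,x\rangle$ and
$$A_bQ:=\lambda_b\nabla_xQ-Qb=\nabla_x(\lambda_bQ)-2Qb.$$

**Lemma 3.5.** *Let $\Theta(x,p,s)$ be smooth on $B\times\mathbb R^n\times\mathbb R$. Suppose that on the set $|s|\le|p|$ the matrix $D_x^2\Theta$ is positive definite, and that $\Theta$ and all its derivatives decay exponentially in $p$ there. Then the function*
$$(x,v)\mapsto\int_{v^\perp}\big\langle v,(A_b\Theta)(x,p,\langle p,x\rangle)\big\rangle\,dp \tag{3.8}$$
*belongs to the closure $\overline{\mathcal M}$.*

**Proof.** Write $\lambda=\lambda_b$, and for $a\in\mathbb R^n$ put
$$\phi_a(x)=\frac{\langle a,x\rangle}{\lambda(x)},\qquad p_a(x)=a-\phi_a(x)b,\qquad H_a(x)=\Theta(x,p_a(x),\phi_a(x)).$$
Then $\langle p_a,x\rangle=\phi_a$ and $\nabla\phi_a=p_a/\lambda$. For fixed $x$, the linear map $a\mapsto p=p_a(x)$ has inverse $a=p+\langle p,x\rangle b$, so $da=\lambda\,dp$.

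Let $\rho\ge0$ be even, smooth and compactly supported. We claim that
$$u_a=\phi_a+\varepsilon H_a/\lambda$$
is admissible for all $a\in\operatorname{supp}\rho$ if $\varepsilon>0$ is small. If $\partial_v\phi_a(x)=0$, then the linear-fractional function $\phi_a$ is constant on the line through $x$ with direction $v$, and so is $p_a$. Hence $\partial_v^2H_a(x)>0$. By compactness this inequality persists when $|\partial_v\phi_a(x)|$ is small. Now $\partial_vu_a(x)=0$ implies $\partial_v\phi_a(x)=O(\varepsilon)$, and then
$$\lambda\,\partial_v^2u_a=\partial_v^2(\lambda u_a)=\varepsilon\,\partial_v^2H_a>0.$$
This proves the claim.

Distribute the $u_a$ according to $\rho(a)\,da/(2\varepsilon)$. By (3.1), the margins converge in $\mathcal F$ to
$$\int\delta\big(\langle p_a,v\rangle/\lambda\big)\,\partial_v(H_a/\lambda)\,\rho(a)\,da=\int_{v^\perp}\langle v,A_b\Theta\rangle\,\rho(p+\langle p,x\rangle b)\,dp.$$
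Here we used that $\partial_v(H_a/\lambda)=\lambda^{-2}\langle v,A_b\Theta\rangle$ when $p_a\perp v$. Finally, take $\rho=1$ near $0$ and replace it by $\rho(\cdot/j)$. By the decay assumption, these functions converge in $\mathcal F$ to (3.8) as $j\to\infty$. ∎

**Proof of Theorem 2.1.** For $\kappa\ge1$ put
$$\Phi(p)=2\sqrt{1+|p|^2},\qquad z(p)=\nabla\Phi(p)\in2B,\qquad W(p,s)=e^{\kappa(s-\Phi(p))}.$$
Note that $W\le e^{-\kappa|p|}$ for $|s|\le|p|$. Below, the objects $g,\alpha,T$ of Lemma 3.3 are evaluated at $(x,z(p))$, and inside integrals $W$ is evaluated at $s=\langle p,x\rangle$. Define
$$m^*(x,v):=\langle v,f(x)\rangle\int_{v^\perp}W\alpha\,dp.$$
We shall prove that, for large $\kappa$,
$$m^*\in\operatorname{int}\mathcal M. \tag{3.9}$$

Since $T$ is skew-symmetric, the vector field $p\mapsto W(p,\langle p,x\rangle)T^\top v$ is everywhere orthogonal to $v$. Its divergence therefore has integral zero over $v^\perp$. This means that
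$$\int_{v^\perp}W\langle v,T(x-z(p))+\beta\rangle\,dp=0,\qquad\text{where}\quad \beta_i(x,p):=\frac1\kappa\sum_j\frac{\partial}{\partial p_j}\big[T_{ij}(x,z(p))\big].$$
Together with (3.2), this gives
$$m^*(x,v)=\int_{v^\perp}W\langle v,\nabla_xg+\beta\rangle\,dp. \tag{3.10}$$

Let $e_1,\dots,e_n$ be the standard basis. For $\sigma>0$ put
$$Q_i^+=\sigma|x|^2,\qquad Q_i^-=\sigma|x|^2+\beta_i,\qquad Q_0=g-2n\sigma|x|^2-\sum_i(1-x_i/2)\beta_i.$$
By the second expression for $A_b$,
$$\nabla_xg+\beta=A_0Q_0+\sum_i\big(A_{e_i/2}Q_i^++A_{-e_i/2}Q_i^-\big). \tag{3.11}$$
The matrices $D_x^2g$ are uniformly positive definite, and $\beta$ is $O(1/\kappa)$ with each of its derivatives, uniformly in $p$. Choose first $\sigma$ small and then $\kappa$ large. All the $Q$'s are then strongly convex in $x$, and Lemma 3.5 applies to each product $WQ$.

Let $\zeta(p)$ be a smooth, radial, compactly supported function with $\int_{v^\perp}\zeta=1$. For small $\eta>0$, Lemma 3.5 also applies to $WQ_0-\eta\zeta(p)|x|^2/2$. Thus (3.10) and (3.11) yield $m^*-\eta\ell\in\overline{\mathcal M}$. By Lemma 3.4,
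$$m^*\in\overline{\mathcal M}+\operatorname{int}\mathcal M\subset\operatorname{int}\mathcal M,$$
which is (3.9).

By (3.9), $m^*-\eta'\arctan\ell\in\mathcal M$ for some $\eta'>0$. Take a measure on strongly convex functions representing it as in (3.4). Add to it the functions $\langle a,x\rangle+|x|^2/2$, distributed according to $\eta'\rho_0\,da$. By (3.5) the sum has margin $m^*$, and normalizing it gives a society satisfying (2.1).

Let $x,y$ be as in (2.2) and $v=(y-x)/|y-x|$. At least half of the society has $\partial_vu(x)>0$, and hence $u(y)>u(x)$ by convexity. The added functions with $-|y-x|/2<\langle a+x,v\rangle<0$ have $\partial_vu(x)<0$ and still satisfy $u(y)>u(x)$. They have positive measure, so (2.2) follows. ∎

**Proof of Theorem 2.3.** (b)⇒(a). If both $(x,y)$ and $(y,x)$ belong to $R(f)$, then (b) fails for $K=[x,y]$ and these two pairs.

(a) implies that $f$ is pseudomonotone. Indeed, suppose that $(x,y)\in R(f)$ and $\langle x-y,f(y)\rangle\ge0$. Choose $h$ with $\langle h,f(y)\rangle>0$. For small $t>0$, the points $x+th$ and $y$ form a cycle of length two.

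It remains to prove (b) for an arbitrary pseudomonotone $f$. Fix $K$ and $R$. Let $R_z$ be the set of pairs $(x,y)\in R$ whose line passes through $z$. The set of triples $(x,y,z)\in R\times K$ with $(x,y)\in R_z$ is compact. Let $\mathcal G$ be the cone of finite convex functions of finitely many continuous linear functionals.

*Step 1. For each $z\in K$, some $g\in\mathcal G$ satisfies $g(y)>g(x)$ on $R_z$.*

Suppose not. Separation in $C(R_z)$ gives a Radon probability measure $\pi$ on $R_z$ such that $\int(g(y)-g(x))\,d\pi\le0$ for all $g\in\mathcal G$. Let $C\subset K$ be the closed convex hull of the first projection of $\operatorname{supp}\pi$. Testing with $g=(l-\max_Cl)_+$, $l\in E^*$, we see that the second projection also lies in $C$. By Milman's theorem, the extreme points of $C$ belong to the first projection. Thus
$$\text{for every extreme point } x \text{ of } C \text{ there is } y\in C \text{ with } (x,y)\in R_z. \tag{3.12}$$

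Suppose $z\in C$. For an extreme point $x\ne z$, the point $y$ in (3.12) lies on the same side of $x$ as $z$. Hence $(x,z)\in R(f)$, and so $\langle x-z,f(z)\rangle<0$. The maximum of $\langle\cdot-z,f(z)\rangle$ on $C$ is non-negative and is attained at an extreme point. That point must therefore be $z$, and the maximum is $0$. This contradicts (3.12) with $x=z$.

Suppose $z\notin C$. Choose $l\in E^*$ positive on $C-z$. The image of $C$ under $x\mapsto(x-z)/l(x-z)$ is compact and convex. The preimage of one of its extreme points is a face $[a,b]$ of $C$ lying on a line through $z$. Both $a$ and $b$ are extreme in $C$. By (3.12), $a\ne b$ and both $(a,b)$ and $(b,a)$ belong to $R(f)$, which is impossible.

*Step 2. Reduction to $\mathbb R^n$.*

By compactness, a function that serves for $z$ serves for all nearby points of $K$. So finitely many functions $g_1,\dots,g_r$ suffice. Put
$$N_j=\{(x,y)\in R:\ g_j(y)\le g_j(x)\}.$$
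At each point $(z,(x_j,y_j)_j)$ of the compact set $K\times N_1\times\dots\times N_r$, some triple $x_j,y_j,z$ is not collinear. Two functionals detect this on a neighbourhood of that point.

Hence there is a continuous linear map $L:E\to\mathbb R^n$ with three properties: all the $g_j$ factor through $L$; $Lx\ne Ly$ on $R$; and at each such point some triple $Lx_j,Ly_j,Lz$ is not collinear. The operator $f$ is no longer needed. Passing to images under $L$, we may assume $E=\mathbb R^n$.

The sets $\{z\in\mathbb R^n:\ R_z\cap N_j=\emptyset\}$ are open and cover $K$, so they cover a compact convex neighbourhood $D$ of $K$. With a subordinate smooth partition of unity, put $g(x,z)=\sum_j\chi_j(z)g_j(x)$. Then
$$g(y,z)>g(x,z)\quad\text{for } z\in D,\ (x,y)\in R_z. \tag{3.13}$$
By compactness, (3.13) survives a slight mollification of the $g_j$ and the addition of a small multiple of $|x|^2$. So we may assume that $g$ is smooth and strongly convex in $x$.

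*Step 3. Construction of the functions.*

Put $\Phi(p)=\log\int_De^{\langle p,z\rangle}dz$ and $z(p)=\nabla\Phi(p)\in D$. The Hessian of $\Phi$ is positive definite, and $\langle p,x\rangle-\Phi(p)\to-\infty$ as $|p|\to\infty$, uniformly in $x\in K$.

For $(x,y)\in R$, let $p^*$ be the maximizer of $\langle p,x\rangle-\Phi(p)$ on $(y-x)^\perp$. These maximizers are bounded. The vector $x-z(p^*)$ is parallel to $y-x$, so $(x,y)\in R_{z(p^*)}$.

Let $\rho$ be an even, smooth, compactly supported probability density that is a positive constant on a neighbourhood of a closed ball containing all the $p^*$. Consider
$$I(x,y)=\int_{(y-x)^\perp}e^{\kappa(\langle p,x\rangle-\Phi(p))}\big[g(y,z(p))-g(x,z(p))\big]\rho(p)\,dp.$$
As $\kappa\to\infty$, the normalized weights concentrate at $p^*$ uniformly on $R$, because $\Phi$ is strongly convex on bounded sets. By (3.13) we can fix $\kappa$ so that $I>0$ on $R$. Put
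$$u_p(x)=\langle p,x\rangle+\varepsilon\,e^{\kappa(\langle p,x\rangle-\Phi(p))}g(x,z(p)),\qquad p\in\operatorname{supp}\rho.$$
As in Lemma 3.5 with $b=0$, all the $\nabla u_p$ are regular on $K$ when $\varepsilon$ is small. By (3.1),
$$\frac1{2\varepsilon}\int\operatorname{sgn}\big(u_p(y)-u_p(x)\big)\rho(p)\,dp\ \to\ \frac{I(x,y)}{|y-x|}$$
uniformly on $R$. Fix $\varepsilon$ so small that each pair in $R$ has a strict majority. By (F1), the functions $e^{Nu_p}$ are convex on $K$ for large $N$.

Finally, approximate $\rho\,dp$ weakly by uniform distributions on finite lists of points of its support. Each pair in $R$ has a neighbourhood on which $u_p(y)>u_p(x)$ for all $p$ in one open set of probability greater than $\frac12$. Finitely many such neighbourhoods cover $R$, so a sufficiently good approximation proves (b). ∎

One more lemma is needed for the last theorem.

**Lemma 3.6.** *Let $F$ be $C^1$ and nowhere zero near a compact set $G\subset\mathbb R^n$, and suppose that at no point of $G$ is $DF$ symmetric on $F^\perp$. If $R(F)$ has no cycles in $G$, then $G$ is Lebesgue null.*

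**Proof.** Otherwise take $x^*\in G$ all of whose neighbourhoods meet $G$ in positive measure. By asymmetry, $\oint\langle da,DF(x^*)a\rangle>0$ along a suitably oriented ellipse in $F(x^*)^\perp$. Hence there is a polygon $a_0,\dots,a_k,a_{k+1}=a_0$ in $F(x^*)^\perp$ for which the numbers
$$s_i=\langle a_{i+1}-a_i,DF(x^*)a_i\rangle$$
have positive mean $\bar s$. Choose $b_0,\dots,b_k,b_{k+1}=b_0$ with $\langle b_{i+1}-b_i,F(x^*)\rangle=\bar s-s_i$.

Let $a_i(x)$ be the orthogonal projection of $a_i$ on $F(x)^\perp$, and put $Y_i(x)=x+ra_i(x)+r^2b_i$. Uniformly near $x^*$, as $r\to0$,
$$r^{-2}\langle Y_{i+1}-Y_i,F(Y_i)\rangle\ \to\ \langle a_{i+1}(x)-a_i(x),DF(x)a_i(x)\rangle+\langle b_{i+1}-b_i,F(x)\rangle.$$
The right side equals $\bar s$ at $x^*$. So the points $Y_i(x)$ form a cycle of $R(F)$ for all $x$ in some ball $V$ about $x^*$ and all small $r>0$.

The maps $Y_i$ tend to the identity in $C^1$, so they are uniformly bi-Lipschitz on $V$. They send $\{x\in G\cap V:\ Y_i(x)\notin G\}$ into $\{0<\operatorname{dist}(\cdot,G)\le Cr\}$, whose measure tends to zero. Hence for small $r$ some $x\in G\cap V$ has all $Y_i(x)\in G$, a contradiction. ∎

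**Proof of Theorem 2.4.** (a)⇒(b). On a finite set of pairs there are finitely many patterns of votes. Keep one function for each pattern, with the probability of that pattern.

(b)⇒(c). Suppose symmetry fails somewhere. Then it fails throughout a closed ball $D$ lying in the interior of a closed ball $K\subset X$. Let $q>\frac12$ be given by (b) for $K$. Put
$$Z=\{(x,v)\in D\times S:\ v\perp f(x)\}.$$
Let $\sigma$ be the probability measure on $Z$ under which $x$ is uniform in $D$ and, given $x$, $v$ is uniform. Choose finitely supported probability measures $\sigma_j$ on $Z$ converging weakly to $\sigma$.

For $(x,v)\in\operatorname{supp}\sigma_j$ put
$$y_\pm=x\pm v/j+f(x)/j^2.$$
For large $j$, both pairs $(x,y_\pm)$ belong to $R(f)\cap(K\times K)$. By (b) and averaging, some quasi-convex $u_j$ satisfies both inequalities $u_j(y_\pm)>u_j(x)$ on a finite set $N_j\subset Z$ with $\sigma_j(N_j)\ge2q-1$.

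A quasi-convex function attains its maximum over a finite set at an extreme point of the convex hull. Removing such points successively (cf. [7]), we can list all the points $x,y_\pm$ as $w_1,w_2,\dots$ so that $u_j(w_i)$ is non-decreasing and $w_i\notin\operatorname{conv}\{w_k:k<i\}$. Choose unit vectors $\nu_j(w_i)$ with
$$\langle w_k-w_i,\nu_j(w_i)\rangle\le0\quad\text{for } k\le i.$$
Then $R(\nu_j)$ has no cycles, and $\langle y_\pm-x,\nu_j(y_\pm)\rangle\ge0$ for $(x,v)\in N_j$.

Along a subsequence, the graphs of the $\nu_j$ and the sets $N_j$ converge in the Hausdorff metric to compact sets $\Gamma\subset K\times S$ and $N\subset Z$. We have $\sigma(N)\ge2q-1$. The multivalued operator $\Gamma$ is cyclically quasi-monotone, since cycles are defined by strict inequalities. Moreover,
$$(x,v)\in N\ \Longrightarrow\ \langle v,\nu_+\rangle\ge0\ge\langle v,\nu_-\rangle\quad\text{for some }\nu_\pm\in\Gamma(x). \tag{3.14}$$

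For a rational vector $w$, consider the Borel set of points $x$ at which $\langle w,\cdot\rangle$ takes both positive and negative values on $\Gamma(x)$. By quasi-monotonicity it meets each line parallel to $w$ at most once, so it is null. Hence $\Gamma(x)$ has at most one element for almost every $x$.

By Lemma 3.6 with $F=\pm f$, the compact sets $\{x\in D:\ \pm f(x)/|f(x)|\in\Gamma(x)\}$ are also null. So for almost every $x\in D$, (3.14) confines $v$ to a proper subspace of $f(x)^\perp$. Thus $\sigma(N)=0$, a contradiction. We used only that $f$ is $C^1$ and nowhere zero.

(d)⇒(c) follows from Lemma 3.6.

(c)⇒(d). By the Frobenius theorem, near a given point there is a smooth $h$ with $\nabla h=\alpha f$ and $\alpha>0$. Then $\nabla h$ is regular. By (F1) and Lemma 3.1, after shrinking the neighbourhood we may take $h$ strongly convex on $\mathbb R^n$. On this neighbourhood $h$ satisfies (1.2), which gives (d).

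(c)⇒(a). Given $K$, extend $f$ from a neighbourhood of $K$ by Lemma 3.2, and take $B\supset K$ and $m^*$ as in the proof of Theorem 2.1. For a point of $K$ choose $h$ as above. Choose also open balls $B_1\Subset B_2\Subset B_3$ about that point such that $\nabla h$ is a positive multiple of $f$ on $B_3$.

Let $\chi$ be smooth, equal to $0$ on $B_1$ and to $1$ off $B_2$. Distribute the functions $h(x)+\chi(x)\langle a,x\rangle$ according to a smooth even probability density in $a$, with support so small that they are all strongly convex. Their margin $m$ is smooth for $x\notin\overline B_2$.

If $\langle v,f(x)\rangle>0$, then ties have probability zero. In that case $m(x,v)\ge0$ for $x\in B_3$, by evenness, and $m(x,v)=1$ for $x\in B_1$. Choose a smooth $\zeta$ with $0\le\zeta\le1$, $\zeta=0$ near $\overline B_2$, and $\zeta=1$ off $B_3$. Then $\zeta m\in\mathcal F$.

Cover $K$ by finitely many of the balls $B_1$, and denote the corresponding measures, margins and cut-offs by $\mu_i,m_i,\zeta_i$. By (3.9), for some $\eta>0$ the function $m^*-\eta\sum_i\zeta_im_i$ belongs to $\mathcal M$. Let $\mu_0$ be a measure on strongly convex functions representing it. For $x\in K$ and $\langle v,f(x)\rangle>0$, the measure $\mu_0+\eta\sum_i\mu_i$ has no ties, and its margin is
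$$m^*+\eta\sum_i(1-\zeta_i)m_i\ \ge\ \eta.$$
Let $M$ be its total mass. After normalization, convexity gives (2.3) with $q=\frac12+\eta/(2M)$. ∎

**Remark.** We do not know whether (1.3) can be achieved with a single measure on quasi-convex functions for every continuous pseudomonotone operator on a compact convex set. For such operators we have proved it only on compact parts of $R(f)$.
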